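# Eulerian graph sums and deterministic approximation of mean subsystem entropy at bounded condition number

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean entropy of the $k$-variable subsystems of an $n$-variable Gaussian system is determined by an average of $\binom nk$ log-determinants. Sampling estimates this average efficiently, but direct deterministic expansions take time $n^{O(\log(k/\varepsilon))}$ to reach additive error $\varepsilon$, even for well-conditioned systems.

For covariance matrices with bounded condition number, we give a deterministic algorithm with the almost-polynomial running time $L^{O(1)}N^{O(\log\log N)}$, where $L$ is the input size and $N=4k/\varepsilon$. We assume neither sparsity nor weak coupling. Our main tool is a deterministic, fully polynomial additive approximation scheme for graph sums. It applies to every connected Eulerian multigraph, of any size and treewidth, whose edges carry real matrices of operator norm at most $1$. We also prove two limitations. Computing mean subsystem entropy to exponentially small error is #P-hard, even for condition numbers near $1$. With no bound on the condition number, computing it to constant error is at least as hard as estimating the acceptance probability of an arbitrary Boolean formula.

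## 1. Introduction

Neural complexity, redundancy, and degeneracy describe a system through averages over its subsystems [1, 2]. For a Gaussian system with covariance matrix $M$, the subsystem with index set $S$ has entropy
$$h(M_S)=\tfrac12\log\det M_S+\tfrac{|S|}{2}\log(2\pi e),\tag{1}$$
where $M_S$ is a principal submatrix. The basic computational task is therefore to average $\log\det M_S$ over all sets of a given size $k$.

Schwarze, Chodrow, and Porter [3] showed that $O(k(\log\tilde\kappa)^2/\varepsilon^2)$ random subsets give standard error $\varepsilon$ when the condition number is at most $\tilde\kappa$. Deterministic work has used low-order expansions in the coupling strength [4, 5]. At bounded condition number, one obtains error $\varepsilon$ by continuing such an expansion to order $O(\log(k/\varepsilon))$, which takes time $n^{O(\log(k/\varepsilon))}$. We know of no better deterministic bound for general well-conditioned matrices. The same quasi-polynomial cost occurs in Barvinok's interpolation method [6], where Patel and Regts removed it for graphs of bounded degree [7]. Covariance matrices, however, are usually dense.

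We make the exponent of $n$ an absolute constant, at the price of an almost-polynomial factor in $k/\varepsilon$. For $k=\lfloor n/2\rfloor$, bounded condition number, and an error of one nat, the time falls from $n^{O(\log n)}$ to $n^{O(\log\log n)}$.

The terms of the expansion are *graph sums*, which are weighted counts of motifs. Mingo and Speicher found their largest possible size [8], and they are the basic observables of traffic probability [9]. Standard exact evaluation takes a power of $n$ that grows with the treewidth of the motif [10]. Additive approximations are available from a quantum algorithm [11] and, for dense-graph densities, from a deterministic algorithm whose exponent depends on the motif [12]. We show that a single deterministic polynomial-time algorithm approximates all Eulerian graph sums of matrices with norm at most $1$.

Our proof draws on several existing ideas. Chebyshev expansions of log-determinants are standard [13]. Pairs of disjoint spanning trees control graph expansions in random-matrix theory [14]. Decompositions along four-edge cuts, together with the spanning-tree polytope, appear in work on the half-integral travelling-salesman problem [15, 16]. Entropy proofs of Hölder-type inequalities are described in [17]. The new ingredient is Proposition 4: in a piece with no small internal cut, summing exactly over a scattered set of vertices leaves only polynomially many terms that matter.

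Section 2 fixes notation, Section 3 states our results, and Section 4 proves them. Section 5 illustrates the algorithm, Section 6 applies it to entropy, and Section 7 concludes.

## 2. Notation

Logarithms are natural, and $[n]=\{1,\dots,n\}$. For a real symmetric positive-definite $n\times n$ matrix $M$, let $\kappa(M)$ be its condition number. We write $Y_k(M)=\log\det M_S$, where $S$ is a uniformly random $k$-subset of $[n]$. All inputs to algorithms are rational, and $L$ is their total bit length.

A *contraction* is a real matrix with operator norm at most $1$. A multigraph may have loops and parallel edges. It is *Eulerian* if it is connected and every degree is even. Given a multigraph $G=(V,E)$ with an arbitrary orientation and an $n\times n$ matrix $A_e$ on each edge, its *graph sum* is
$$Z(G)=\sum_{x\in[n]^V}\ \prod_{e=(u,v)\in E}A_e(x_u,x_v).$$
We denote Shannon entropy by $H$. For a vector $s$ and a set $F$ of its indices, $s(F)=\sum_{e\in F}s_e$.

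## 3. Algorithms and hardness for the mean log-minor

**Theorem 1 (Deterministic approximation of the mean log-minor).** *There is a deterministic algorithm that, given a positive-definite matrix $M$, an integer $\tilde\kappa\ge\kappa(M)$, a size $k\in[n]$, and $\varepsilon\in(0,k]$, computes $\mathbb E[Y_k(M)]$ to within $\varepsilon$ in time*
$$L^{O(1)}d^{O(d)},\qquad\text{where } d=\lceil\sqrt{\tilde\kappa}\,\log N\rceil\ \text{ and }\ N=4k/\varepsilon .$$
*The implied constants are absolute. For fixed $\tilde\kappa$, the time is $L^{O(1)}N^{O(\log\log N)}$.*

**Theorem 2 (Polynomial-time approximation of Eulerian graph sums).** *There is a deterministic algorithm that, given an Eulerian multigraph $G$, an $n\times n$ contraction on each edge, and $\varepsilon>0$, computes $Z(G)$ to within $\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$.*

*Remark 1.* The graph is part of the input, and the degree of the polynomial is an absolute constant. These sums lie in $[-n,n]$ [8].

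**Theorem 3 (Hardness at high precision).** *Fix $\tilde\kappa>1$. Given $M$ with $\kappa(M)\le\tilde\kappa$, a size $k$, and an integer $b$ in unary, computing $\mathbb E[Y_k(M)]$ to within $2^{-b}$ is #P-hard under Turing reductions.*

**Theorem 4 (Hardness of derandomization at unbounded condition number).** *Suppose that a deterministic algorithm computes $\mathbb E[Y_k(M)]$ to within $1$ for all positive-definite $M$ and all $k$, in nondecreasing time $T(L)$. Then one can deterministically compute the fraction of satisfying assignments of any AND/OR/NOT formula of length $\ell$ to within $1/10$ in time $\ell^{O(1)}T(\ell^{O(1)})$.*

*Remark 2.* An almost-polynomial algorithm for all condition numbers would thus give one for Boolean formulas. We know of no such algorithm for formulas, and this type of derandomization is closely tied to circuit lower bounds [18].

Theorem 1 falls short of a fully polynomial scheme. The only loss comes from the number and coefficients of the graph sums in the expansion, which suggests the following.

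**Conjecture 1.** *For fixed $\tilde\kappa$, the time in Theorem 1 can be made polynomial in $L$ and $1/\varepsilon$.*

## 4. Proofs

### 4.1 Proof of Theorem 1

We deduce Theorem 1 from Theorem 2.

**Proof.** Let $\lambda_1$ be the largest eigenvalue of $M$. Start with $\beta=\operatorname{tr}M$, and halve $\beta$ while $\beta I/2-M$ is positive definite. This gives $\lambda_1\le\beta\le2\lambda_1$ in polynomial time. Set
$$r=\lceil\sqrt{2\tilde\kappa}\,\rceil,\qquad \rho=\frac{r-1}{r+1},\qquad \alpha=\frac{\beta}{(1+\rho)^2}.$$
The spectrum of $M/\alpha$ lies in $[(1-\rho)^2,(1+\rho)^2]$. Hence $M=\alpha((1+\rho^2)I-2\rho A)$ for a rational symmetric contraction $A$. The generating function of the Chebyshev polynomials $C_j$ gives
$$\log\det M_S=k\log\alpha-2\sum_{j\ge1}\frac{\rho^j}{j}\operatorname{tr}C_j(A_S).$$

Truncate the series at $d'=r\lceil\log_2N\rceil=O(d)$. Since $|C_j|\le1$ on $[-1,1]$, the error is at most
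$$\frac{2k\rho^{d'+1}}{(d'+1)(1-\rho)}\le k\rho^{d'}\le ke^{-2d'/r}\le\varepsilon/4 .$$
The coefficients of $C_j$ have absolute sum at most $3^j$. The truncated series is therefore $\sum_{j=0}^{d'}a_j\operatorname{tr}(A_S^j)$, with $\sum_j|a_j|\le3^{d'+1}$.

For $j\ge1$, the trace is a sum over closed walks of length $j$. A walk with $v$ distinct vertices lies in $S$ with probability $p_v=\prod_{i<v}\frac{k-i}{n-i}$ if $v\le k$, and $p_v=0$ otherwise. For a partition $\sigma$ of $[j]$, obtain $G_\sigma$ from the $j$-cycle by identifying the vertices in each block, and put $A$ on every edge. Each $G_\sigma$ is Eulerian. Grouping walks by their pattern of repeated vertices and applying Möbius inversion on the partition lattice, we obtain
$$\mathbb E[\operatorname{tr}(A_S^j)]=\sum_{\pi\le\sigma}\mu(\pi,\sigma)\,p_{|\pi|}\,Z(G_\sigma).$$
There are at most $j^{2j}$ pairs $(\pi,\sigma)$, and $|\mu(\pi,\sigma)|\le j!$.

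It suffices to compute $k\log\alpha$ to within $\varepsilon/4$ and each graph sum to within $\varepsilon/(4\cdot3^{d'+1}(d')^{3d'})$. Because $1/\varepsilon\le N\le2^{d'}$, Theorem 2 does all of this in time $L^{O(1)}d^{O(d)}$. ∎

### 4.2 Proof of Theorem 2

We use Schur's test, which says that a matrix whose absolute row and column sums are at most $1$ is a contraction. We also use two classical results.

**Proposition 1 (Gibbs' inequality [19]).** *Let $X$ and $X'$ be finite random variables. If $p\ge0$ and $\sum_xp(x,x')\le1$ for every $x'$, then $H(X\mid X')\le-\mathbb E\log p(X,X')$.*

**Proposition 2 (Spanning-tree polytope [20]).** *Let $(U,F)$ be a loopless multigraph, and let $F[W]$ be the set of edges inside $W$. A nonnegative vector $z\in\mathbb R^F$ lists the edge probabilities of some random spanning tree if and only if $z(F)=|U|-1$ and $z(F[W])\le|W|-1$ for all nonempty $W\subseteq U$.*

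#### Networks and their reduction

Call an array *substochastic* if, whenever one index is fixed, its absolute sum over the other indices is at most $1$. A *network* is a connected $4$-regular multigraph with

- a variable in $[n]$ on each half-edge;
- a substochastic array $T_u$ in the four variables $x_u$ at each vertex $u$; and
- a contraction $A_e$ in the two variables of each edge $e$.

Its *value* is the sum of $\prod_uT_u\prod_eA_e$ over all variables.

Every sum in Theorem 2 is the value of a network of linear size. Add identity loops to vertices of degree less than $4$. Replace each vertex of degree $2j>4$ by a path of $j-1$ vertices of degree $4$, joined by identity edges. Finally, let every $T_u$ be the indicator that its four variables agree.

For a vertex set $U$, let $b(U)$ be the number of edges leaving $U$. If $U$ spans $f$ edges, then $b(U)=4|U|-2f$, which is even. Call $U$ *reducible* if $f\ge1$ and $b(U)\le4$. The whole vertex set is reducible, so an inclusion-minimal reducible set exists.

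**Proposition 3 (Minimal reducible sets).** *Let $U$ be a minimal reducible set, and let $F$ be the set of edges inside $U$.*

1. *If $|U|\ge3$, then $b(U)=4$, the graph $(U,F)$ is simple and connected, and $b(W)\ge6$ for all $W\subsetneq U$ with $|W|\ge2$.*
2. *If $|U|\ge3$, then for every spanning tree $\tau$ of $(U,F)$ there is a random spanning tree $\tau'$ with*
$$\tfrac1{10}\mathbf 1[e\in\tau]+\tfrac9{10}\Pr(e\in\tau')=\tfrac12\qquad(e\in F).\tag{2}$$
3. *Fix any one variable at a vertex of $U$. The sum of $\prod_{u\in U}|T_u|\prod_{e\in F}|A_e|$ over all other variables at vertices of $U$ is at most $1$.*

**Proof.** (1) A set $W$ with $|W|\ge2$ and $b(W)\le4$ spans an edge, so it is reducible. Minimality therefore gives $b(W)\ge6$ and excludes parallel edges. It also excludes loops.

Suppose that $b(U)\le2$. Remove a vertex from $U$, choosing an endpoint of a leaving edge if there is one. The remaining set has at least two vertices and at most four leaving edges, a contradiction. Thus $b(U)=4$ and $|F|=2|U|-2$. The constant vector $1/2$ now satisfies the conditions of Proposition 2, so the graph is connected.

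(2) Let $z=\frac{10}9(\frac12\mathbf 1-\frac1{10}\mathbf 1_\tau)$. Then $z\ge0$ and $z(F)=|U|-1$. Take $W\subsetneq U$ with $|W|\ge2$. Every component of $\tau$ inside $W$ has a tree edge leaving $W$, so $|\tau\cap F[W]|\ge|W|-b(W)$. Consequently,
$$\tfrac9{10}z(F[W])\le|W|-\tfrac14b(W)-\tfrac1{10}\bigl(|W|-b(W)\bigr)=\tfrac9{10}|W|-\tfrac3{20}b(W)\le\tfrac9{10}(|W|-1).$$
Proposition 2 supplies $\tau'$.

(3) There is a random spanning tree $\tau$ that contains each edge with probability at most $1/2$. We showed this above for $|U|\ge3$. It is trivial for $|U|=1$, and for $|U|=2$ the two vertices are joined by at least two edges. Since all entries of $A_e$ have magnitude at most $1$, the weighted arithmetic–geometric mean inequality gives, pointwise,
$$\prod_{e\in F}|A_e|\le\mathbb E_\tau\prod_{e\in\tau}A_e^2 .$$
Root each tree at the vertex with the fixed variable, and sum $\prod_u|T_u|\prod_{e\in\tau}A_e^2$ from the leaves inward. Each $T_u$ is substochastic, and each row and column of $A_e$ has squared norm at most $1$. The sum is therefore at most $1$. ∎

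Let $T_U$ be the sum of $\prod_{u\in U}T_u\prod_{e\in F}A_e$ over the variables of the edges in $F$. It is an array in $b(U)$ variables, and there are three cases.

- If $b(U)=4$, then $T_U$ is substochastic by part 3. Replace $U$ by one vertex carrying $T_U$.
- If $b(U)=2$, then $T_U$ is a contraction by part 3 and Schur's test. Replace $U$ and its two leaving edges by one edge carrying the product of the three matrices, suitably transposed.
- If $b(U)=0$, then $T_U$ is the value of the network, and $|T_U|\le n$ by part 3.

The first two operations produce a smaller network with the same value. By induction,
$$\text{every network has value in }[-n,n].\tag{3}$$
It remains to approximate $T_U$ when $U$ is large.

#### Few terms matter

Let $U$ be minimal reducible with $|U|\ge5$. Call $u\in U$ *inner* if all four of its edges lie in $F$. Between one and four vertices are not inner. For an inner vertex $u$, let $F_u$ be its set of edges, and let $x'_u$ be the four variables at their other ends.

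A set of inner vertices is *scattered* if its pairwise distances in $(U,F)$ are at least $3$. The stars $F_u$ of a scattered set are vertex-disjoint, so some spanning tree contains all of them.

Fix a maximal scattered set $I$, which is nonempty. For $v\in I$, define
$$B_v(x_v')=\sum_{x_v}T_v\prod_{e\in F_v}A_e,\qquad \bar B_v(x_v')=\sum_{x_v}|T_v|\prod_{e\in F_v}|A_e| .$$
View $T_v$ as an $n\times n^3$ matrix, with any one of its variables as the row index. It is a contraction by Schur's test. The corresponding matrix of $B_v$ has the form $A_1^{\mathsf T}T_v(A_2\otimes A_3\otimes A_4)$, where the $A_i$ are the edge matrices, so it is also a contraction. Hence
$$\text{with any one variable fixed, the sum of }B_v^2\text{ over the other three is at most }1.\tag{4}$$

For an assignment $x$ of the variables at $U\setminus I$, put
$$w(x)=\prod_{u\in U\setminus I}T_u\ \prod_{e\in F[U\setminus I]}A_e\ \prod_{v\in I}B_v .$$
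An entry of $T_U$ is the sum of $w(x)$ over the assignments with the given four boundary values.

**Proposition 4 (Summability with exponent below one).** *There is an absolute constant $c\in(0,1)$ such that $\sum_x|w(x)|^{1-c}\le n^2$.*

**Proof.** We may assume that $w$ is not identically zero.

*Step 1: Entropy identities.* Let $X_{U\setminus I}$ be any random assignment supported on $\{w\ne0\}$. Extend it to $U$ by drawing the $X_v$, for $v\in I$, conditionally independently with probabilities $|T_v|\prod_{e\in F_v}|A_e|/\bar B_v$. Define the finite nonnegative quantities
$$s_e=-\mathbb E\log A_e^2,\qquad g_u=-\mathbb E\log|T_u|,\qquad \gamma_v=\mathbb E\log\frac{\bar B_v}{|B_v|},\qquad \Lambda=-\mathbb E\log|w| .$$
For inner $u$, let $h_u=H(X_u\mid X'_u)$. For $v\in I$, the conditional law of $X_v$ gives $h_v=g_v+\frac12s(F_v)+\mathbb E\log\bar B_v$. Equivalently,
$$-\mathbb E\log|B_v|=g_v+\tfrac12s(F_v)-h_v+\gamma_v .\tag{5}$$
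Set
$$\Gamma=\gamma(I),\qquad \Delta=\log n+g(U)+\tfrac12s(F)-H(X_U).$$
Since $H(X_U)=H(X_{U\setminus I})+\sum_{v\in I}h_v$, equation (5) yields
$$\Delta+\Gamma=\Lambda-H(X_{U\setminus I})+\log n .\tag{6}$$
We will show that $H(X_U)=O(\Delta+\Gamma+\log n)$.

*Step 2: Every spanning tree is nearly tight.* Fix a root that is not inner. Given a spanning tree $\tau$, order the vertices so that parents precede children. Let $e(u)$ be the parent edge of a non-root vertex $u$. Applying Proposition 1 first to $A_{e(u)}^2$ and then to $|T_u|$ shows that
$$\xi_u:=s_{e(u)}+g_u-H(X_u\mid X_{<u})\ge0 .$$
Similarly, the entropy at the root is at most $\log n+g_{\mathrm{root}}$. By the chain rule, for every such ordering,
$$D(\tau):=\log n+g(U)+s(\tau)-H(X_U)\ \ge\sum_{u\ne\mathrm{root}}\xi_u\ \ge0 .\tag{7}$$
For the random tree $\tau'$ in (2), linearity gives
$$\Delta=\tfrac1{10}D(\tau)+\tfrac9{10}\mathbb E[D(\tau')].\tag{8}$$
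In particular, $0\le D(\tau)\le10\Delta$ for every spanning tree.

*Step 3: Adjacent edges have similar weights.* Let $\tau$ be a minimum spanning tree for the weights $s_e$, and let $E_t=\{e\in F:s_e\le t\}$. Then $\tau\cap E_t$ spans each component of $E_t$. Using $D(\tau)\ge0$ and $|F|=2|\tau|$, we have
$$\Delta\ge\tfrac12s(F)-s(\tau)=\int_0^\infty\Bigl(|\tau\cap E_t|-\tfrac12|E_t|\Bigr)\,dt .$$

Suppose that $E_t\ne F$, and consider a component of $E_t$ with vertex set $W$ and $f\ge1$ edges. It leaves $b=4|W|-2f$ half-edges at $W$ unused. We have $b\ge6$: this follows from Proposition 3 if $W\ne U$, and from $f<|F|$ if $W=U$. The component contributes $|W|-1-f/2=b/4-1\ge b/12$ to the integrand. At most $3b$ pairs of adjacent edges have one edge in this component and the other in $F\setminus E_t$. Integrating over $t$ gives
$$\sum_{e\sim e'}|s_e-s_{e'}|\le36\Delta,\tag{9}$$
where the sum is over unordered pairs of adjacent edges of $F$.

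*Step 4: Trees with many leaves.* For inner $u$, define
$$m_u=\min_{e\in F_u}s_e,\qquad \ell_u=m_u+g_u-h_u .$$
As in Step 2, $\ell_u\ge0$.

Let $J$ be any scattered set, let $\tau$ contain its stars, and take $\tau'$ from (2). Each $u\in J$ has expected degree $16/9$ in $\tau'$, so it is a leaf with probability at least $2/9$. Place the leaves that belong to $J$ last in the ordering. All neighbours of such a leaf then precede it, so $\xi_u\ge\ell_u$. Equations (7) and (8) imply that
$$\ell(J)\le5\Delta .\tag{10}$$

Each vertex has at most $16$ others within distance $2$, so the inner vertices split into at most $17$ scattered sets. Also, $h_u\le s(F_u)$, by Proposition 1 applied to each of the four edges. Thus $g_u\le\ell_u+s(F_u)$, and
$$\sum_{u\text{ inner}}g_u\le85\Delta+2s(F).\tag{11}$$

*Step 5: A tree with many stars.* Let $\tau$ contain the stars of $I$. Each $v\in I$ has a parent $u_1$ and children $u_2,u_3,u_4$. Choose an ordering in which these children immediately follow $v$. Write $X'_v=(X'_1,\dots,X'_4)$, where $X'_i$ is the variable at $u_i$. By (4) and Proposition 1,
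$$\begin{aligned}
H(X_v,X_{u_2},X_{u_3},X_{u_4}\mid X_{<v})
&\le H(X'_2,X'_3,X'_4\mid X'_1)+h_v+\sum_{i=2}^4H(X_{u_i}\mid X'_i)\\
&\le-2\,\mathbb E\log|B_v|+h_v+\sum_{i=2}^4g_{u_i}.
\end{aligned}$$
Substituting (5), we find that
$$\xi_v+\xi_{u_2}+\xi_{u_3}+\xi_{u_4}\ge h_v-g_v-2\gamma_v .$$
The stars are disjoint, so (7) and (8) give $\sum_{v\in I}(h_v-g_v)\le10\Delta+2\Gamma$. Adding (10) with $J=I$ yields
$$\sum_{v\in I}m_v\le15\Delta+2\Gamma .\tag{12}$$

*Step 6: Conclusion.* By maximality of $I$, every inner vertex is within distance $2$ of $I$. Every vertex is therefore within distance $6$ of $I$. We can thus join each edge to a lightest edge at some $v\in I$ by a chain of adjacent edges of bounded length. Degrees are at most $4$, so each $v$ and each adjacent pair occur in a bounded number of these chains. Equations (9) and (12) give $s(F)=O(\Delta+\Gamma)$.

The at most four vertices that are not inner have total entropy at most $16\log n$. The chain rule along any spanning tree, together with (11), now gives
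$$H(X_{U\setminus I})\le H(X_U)\le16\log n+s(F)+\sum_{u\text{ inner}}g_u\le C(\Delta+\Gamma+\log n)$$
for an absolute positive integer $C$. Set $c=1/(C+1)$. By (6),
$$H(X_{U\setminus I})-(1-c)\Lambda\le2\log n .$$
Finally, choose the law of $X_{U\setminus I}$ proportional to $|w|^{1-c}$. The left side is then $\log\sum_x|w(x)|^{1-c}$. ∎

#### The algorithm

**Proof of Theorem 2.** Assume that $\varepsilon\le1$. Convert the input to a network with $\nu$ vertices, and set
$$\eta=\frac{\varepsilon}{n\nu},\qquad\theta=(\eta/n^2)^{1/c}.$$
Repeatedly find a minimal reducible set $U$ and reduce it. Every reducible set is a union of components that remain after deleting at most four edges, so exhaustive search finds $U$ in polynomial time.

If $|U|\le4$, compute $T_U$ exactly from at most $n^{16}$ terms. This includes all cases with $b(U)<4$. Otherwise, choose $I$ greedily, compute the arrays $B_v$ exactly, and form $\widetilde T_U$ from only the terms with $|w(x)|\ge\theta$. Use $\widetilde T_U$ in place of $T_U$.

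*Accuracy.* The array $\widetilde T_U$ is a partial sum of the expansion of $T_U$, so it is substochastic by part 3 of Proposition 3. By Proposition 4, the entries of $T_U-\widetilde T_U$ have absolute sum at most
$$\sum_{|w(x)|<\theta}|w(x)|\le\theta^cn^2=\eta .$$
Hence $(T_U-\widetilde T_U)/\eta$ is substochastic too. By linearity and (3), the replacement changes the value of the network by at most $n\eta$. There are at most $\nu$ reductions, so the total error is at most $\varepsilon$.

*Listing the large terms.* Traverse a spanning tree that contains the stars of $I$, starting at a vertex outside $I$. Assign variables as one meets the factors $T_u$, $A_e$, and $B_v$ along this tree. The squares of the first factor sum to at most $n$. Each later factor has exactly one previously assigned variable, and its squares sum to at most $1$ over its new variables; for $B_v$, this is (4).

At each stage, therefore, at most $n/\theta^2$ partial assignments have a product of magnitude at least $\theta$. Discard the others. All factors of $w$ have magnitude at most $1$, so no assignment with $|w(x)|\ge\theta$ is lost. Each survivor has at most $n^3$ extensions at the next stage, so the listing takes polynomial time.

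*Bit length.* Let $Q$ be the product of the denominators of the input matrices. Every entry that we compute is a sum of products in which each original edge supplies at most one factor. It is therefore an integer multiple of $Q^{-|E|}$, and all arithmetic involves polynomially many bits. ∎

### 4.3 Proof of Theorem 3

Counting Hamiltonian cycles is #P-complete [21]. We use the inclusion–exclusion formula for this count [22].

**Proof.** Let $A$ be the adjacency matrix of a simple graph with $n\ge3$ vertices and $\chi$ Hamiltonian cycles. Put $t=n^{-n-3}$ and $M=I-tA$. Then $\kappa(M)\le(1+nt)/(1-nt)\le\tilde\kappa$ for all but finitely many $n$. Expanding the logarithm gives
$$-\sum_{k=1}^n(-1)^{n-k}\binom nk\mathbb E[Y_k(M)]=\sum_{j\ge n}\frac{t^j\omega_j}{j},$$
where $\omega_j\le n^j$ counts the closed walks of length $j$ that visit every vertex. Since $\omega_n=2n\chi$, the right side is $t^n(2\chi+\delta)$, with $0\le\delta\le2tn^{n+1}<1/4$. Approximating each mean to within $2^{-n}t^n/4$ therefore determines $\chi$. This requires only $O(n^2\log n)$ bits of precision. ∎

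### 4.4 Proof of Theorem 4

We pass from log-minors to ranks, and from ranks to formulas. A variable may occur many times in a formula, whereas each sampled index supplies only one vector. Step 3 overcomes this difference.

**Proof.** *Step 1: Spanning probabilities.* Let $K$ be the Gram matrix of a list of integer vectors, let $r(S)$ be the rank of the sublist $S$, and set $M=I+tK$ for an integer $t\ge2$. We have
$$\det M_S=\sum_{J\subseteq S}t^{|J|}\det K_J .$$
Each $\det K_J$ is a nonnegative integer, and it is positive exactly when $J$ is independent. Hence
$$t^{r(S)}\le\det M_S\le t^{r(S)}\det(I+K).$$
Choose $t$ with $\log t\ge(1+\log\det(I+K))/\delta$. Dividing the output of the assumed algorithm by $\log t$ gives the mean rank of a $k$-subset to within $\delta$. Averaging over $k$ with binomial weights gives the mean rank of a uniformly random subset.

Deleting the first coordinate lowers the rank by one exactly when the basis vector $e_1$ is in the span. We can thus compute $\Pr(e_1\in\operatorname{span}S)$ to any inverse-polynomial accuracy, using polynomially many calls of polynomial size.

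*Step 2: Monotone formulas.* Let $\Psi$ be a formula of threshold gates, without negations, that has $m$ variables and $p$ leaves. We use iterated secret sharing [23, 24]. Label the root by $e_1$. If a gate has label $y$ and threshold $j\ge1$, label its $a$th input by $y+af_1+\dots+a^{j-1}f_{j-1}$, where the $f_i$ are new basis vectors.

Then $\Psi$ is true exactly when the labels of its true leaves span $e_1$. Indeed, any $j$ input labels of a gate span its label by interpolation. Conversely, at a false gate, a linear functional with any given value on $y$ extends to one that vanishes on the at most $j-1$ true inputs. If $\Psi$ is false, working down from the root produces a functional that equals $1$ on $e_1$ and vanishes on all true leaves.

*Step 3: Repeated variables.* Let $P_i$ be the matrix whose columns are the labels of the leaves that carry variable $i$, padded with zeros to $p$ columns. For each $i\in[m]$ and $a\in[2q]$, form a vector with
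$$P_i(a^q,\dots,a^{q+p-1})^{\mathsf T}$$
in the existing coordinates and $(1,a,\dots,a^{q-1})$ in $q$ new coordinates reserved for $i$. Select each vector independently with probability $1/2$.

In a linear combination that equals $e_1$, the new coordinates must cancel separately for each $i$. By Vandermonde's determinant, group $i$ contributes nothing if at most $q$ of its vectors are selected. It contributes the whole column space of $P_i$ if at least $q+p$ are selected. Each of these events has probability $\frac12+O(p/\sqrt q)$, independently over $i$. Therefore,
$$\Pr(e_1\in\operatorname{span}S)=\Pr(\Psi=1)+O(mp/\sqrt q).$$
Taking $q$ polynomially large gives $\Pr(\Psi=1)$ to any inverse-polynomial accuracy.

*Step 4: Negations.* We use Berkowitz's pseudo-complements (see [25]). Given a formula $\Phi$, push its negations to the leaves. For $j\in[m]$, obtain $\Phi_j$ by replacing $\neg x_i$ with the gate "at least $j$ of the other variables are true." Then $\Phi_j=\Phi$ on inputs of weight $|x|=j$. The threshold formula
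$$\Psi_j=[\,|x|\ge j+1\,]\vee\bigl([\,|x|\ge j\,]\wedge\Phi_j\bigr)$$
is monotone and has polynomial size. Moreover,
$$\Pr(\Phi=1)=2^{-m}\Phi(0)+\sum_{j=1}^m\bigl(\Pr(\Psi_j=1)-\Pr(|x|>j)\bigr).$$
Estimating each summand to within $1/(10m)$ completes the proof. ∎

## 5. Examples

Two examples show why the algorithm uses both exact reduction and cancellation. Let $n$ be a power of $2$, and identify $[n]$ with a vector space over $\mathbb F_2$. Put the Walsh–Hadamard contraction $A(i,j)=n^{-1/2}(-1)^{i\cdot j}$ on every edge and the equality indicator on every vertex.

**Example E1.** Take a cycle of length $m$ and double each edge. The graph sum equals $1$ and consists of $n^m$ equal positive terms, so discarding small terms would lose everything. The algorithm merges vertices along double edges and computes the sum exactly.

**Example E2.** Take a minimal reducible set $U$ with $m\ge5$ vertices. Its expansion has $n^m$ nonzero terms, each of magnitude $n^{1-m}$. Their absolute sum is $n$, so magnitudes alone do not justify discarding them. However,
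$$B_v(y_1,y_2,y_3,y_4)=n^{-1}\mathbf 1[y_1+y_2+y_3+y_4=0].$$
After summing over $I$, there are $n^{m-2|I|}$ nonzero terms, each of magnitude $n^{1-m+|I|}$. Their absolute sum is only $n^{1-|I|}$. Proposition 4 extends this gain to arbitrary contractions, whose entries may occupy many different scales.

## 6. Computing mean subsystem entropy

Consider a Gaussian vector $X$ with covariance matrix $M$. Its neural complexity [1] is
$$\mathcal C(M)=\sum_{k=1}^n\Bigl(\mathbb E_{|S|=k}[h(M_S)]-\frac kn\,h(M)\Bigr).$$
Redundancy and degeneracy [2] are built from the mutual information $I(X_S;X_O)$ between a subsystem and a fixed set $O$ of output variables.

**Corollary 1 (Subsystem averages).** *Fix $\tilde\kappa$. For Gaussian systems with $\kappa(M)\le\tilde\kappa$ and $\varepsilon\in(0,1]$, each of the following can be computed deterministically to within $\varepsilon$ in time $L^{O(1)}R^{O(\log\log R)}$, where $R=4n/\varepsilon$:*

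1. *the mean subsystem entropy, for every size $k$;*
2. *the neural complexity $\mathcal C(M)$;*
3. *the mean of $I(X_S;X_O)$ over the $k$-subsets $S$ of $[n]\setminus O$, for every size $k$.*

**Proof.** For the first two statements, use (1) and apply Theorem 1 to each $k$ with error $\varepsilon/n$. For the third, let $M/O$ be the Schur complement of $M_O$ in $M$. Then
$$I(X_S;X_O)=\tfrac12\log\det M_S-\tfrac12\log\det(M/O)_S .$$
Both $M_{[n]\setminus O}$ and $M/O$ have condition number at most $\tilde\kappa$, by interlacing for $M$ and $M^{-1}$. Apply Theorem 1 to each of them. ∎

**Corollary 2 (Polynomial-time accuracy).** *Fix $\tilde\kappa$, and let $n\ge16$. For Gaussian systems with $\kappa(M)\le\tilde\kappa$ and every $k$, the mean subsystem entropy per variable can be computed deterministically in polynomial time to within $n^{-1/\log\log n}$.*

**Proof.** Apply Theorem 1 with $\varepsilon=k/\lceil n^{1/\log\log n}\rceil$. Then $\log N\cdot\log\log N=O(\log n)$. ∎

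By comparison, direct evaluation of the truncated expansion guarantees only a constant error per variable in polynomial time.

## 7. Conclusions

For Gaussian systems with bounded condition number, mean subsystem entropy has a deterministic almost-polynomial approximation scheme. The reason is a general property of Eulerian graph sums of contractions. Small cuts allow the sum to be assembled piece by piece, and the absence of small cuts makes all but polynomially many terms negligible after a partial summation. Exponentially high precision is #P-hard, and removing the bound on the condition number would derandomize the estimation of Boolean formulas.

The exponents in our running times are large, so sampling [3] remains the practical method. Conjecture 1 is open. It is also natural to ask whether Theorem 2 extends from Eulerian multigraphs to all two-edge-connected multigraphs, for which the bound $|Z(G)|\le n$ still holds [8].
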